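# The Trust-Region Subproblem Has No Exact Reduction to Finitely Many Symmetric Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider programs that use exact real arithmetic, branching, elementary functions, and finitely many symmetric eigenvalue problems of any order. For every Hessian with $d\ge 3$ distinct eigenvalues and almost every gradient, the trust-region subproblem has an explicit threshold radius. Below it, such a program finds the exact solution for at most countably many radii, even if it may also solve arbitrary eigenvalue problems of order less than $2d$. Above it, one symmetric eigenvalue problem suffices. Conversely, the general eigenvalue problem reduces exactly to convex trust-region subproblems, with polynomially many arithmetic operations, comparisons and root extractions. The negative result follows from a necessary and sufficient Galois criterion for an algebraic function to be computable almost everywhere by these programs. The criterion is also applied to nonsymmetric eigenvalues, Riccati equations and step lengths in convex semialgebraic sets.

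## 1 Introduction

The *trust-region subproblem* asks for the minimum of a quadratic function over a ball:

$$(1.1)\qquad \min\ \psi(x)\equiv\tfrac12x^TAx+g^Tx\quad\text{subject to }\ \|x\|\le\Delta .$$

Here $A$ is a real symmetric matrix of order $n$, $\Delta>0$, and the norm is Euclidean. The problem is solved at every step of a trust-region method, and it is a standard form of regularization.

There are two established ways to hand (1.1) to an eigenvalue solver. Sorensen [18] obtains the solution from the smallest eigenpair of the bordered matrix

$$B_\alpha=\begin{pmatrix}\alpha&g^T\\ g&A\end{pmatrix}.$$

Related methods appear in [14], [16]. This matrix is symmetric, but the correct $\alpha$ is found only as the limit of an iteration. Gander, Golub and von Matt [7], and later Adachi, Iwata, Nakatsukasa and Takeda [1], remove the iteration by solving one eigenvalue problem of order $2n$. Their problem is nonsymmetric, or is an indefinite pencil, and it can have complex eigenvalues.

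It is natural to look for a formulation with both advantages. Total least squares, the orthogonal Procrustes problem and best low rank approximation all have closed form solutions once the symmetric eigenvalue problem is accepted as a basic operation. This paper determines which algebraic functions have a closed form in that sense, and shows that the solution of (1.1) does not. The results are as follows.

- An algebraic function can be computed almost everywhere from symmetric eigenvalues and elementary functions if and only if it is fixed by the last term of a certain series of subgroups of its Galois group (Theorem 3.3).
- If $A$ has $d\ge3$ distinct eigenvalues, then for almost every $g$ there is an explicit radius below which (1.1) has no such solution on any interval of radii. Allowing arbitrary eigenvalue problems of order less than $2d$ does not help. Above this radius one symmetric eigenvalue problem is enough (Theorem 4.2). Thus neither the loss of symmetry nor the order $2n$ in [1], [7] can be avoided.
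- The reduction in [7] has a converse. All eigenvalues of an arbitrary matrix can be obtained exactly from convex trust-region subproblems, with polynomially many arithmetic operations, comparisons and real root extractions (Theorem 5.4).
- The step length to the boundary of a convex semialgebraic set has a closed form almost everywhere exactly when every smooth piece of the boundary is hyperbolic or has degree at most four (Theorem 6.2).

All of these statements concern exact solution in exact arithmetic. They are not lower bounds on the cost of approximate solution.

Galois theory has been used to rule out solution by radicals in optimization [3], and solution by roots of bounded degree in graph drawing [4]. Those arguments do not apply here. A general symmetric matrix already has the full symmetric group as its Galois group, and matrices of unbounded order are allowed. The obstruction must come from the position of complex conjugation relative to the group.

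The closest earlier idea is found in the study of fields over which the principal axis theorem holds [13]. The totally real numbers form such a field, so symmetric eigenvalues and rational operations cannot produce $2^{1/3}$ from rational data. That argument is lost once square roots of arbitrary positive numbers are allowed, as they are in a Cholesky factorization. The casus irreducibilis [11] is an obstruction in the opposite direction, to finding real roots by real radicals.

## 2 The Trust-Region Subproblem and Symmetric Programs

A feasible $x$ solves (1.1) exactly when $(A-\lambda I)x=-g$ for some $\lambda\le0$ with $A-\lambda I$ positive semidefinite and $\lambda(\Delta-\|x\|)=0$; see [12], [18]. Let $\delta_1<\dots<\delta_d$ be the distinct eigenvalues of $A$, with $d\ge2$. Let $w_j$ be the squared norm of the projection of $g$ on the $j$th eigenspace, and assume that every $w_j$ is positive. As in [18], put

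$$\phi(\lambda)=\sum_{j=1}^d\frac{w_j}{\delta_j-\lambda}.$$

Let $\Delta_0=\|A^{-1}g\|$ if $A$ is positive definite, and $\Delta_0=\infty$ otherwise. For $\Delta\ge\Delta_0$ the solution is $-A^{-1}g$. For $\Delta<\Delta_0$ it is $x_*=-(A-\lambda_*I)^{-1}g$, where $\lambda_*$ is the root in $(-\infty,\delta_1)$ of the secular equation

$$(2.1)\qquad \phi'(\lambda)=\sum_{j=1}^d\frac{w_j}{(\delta_j-\lambda)^2}=\Delta^2 .$$

The optimal parameter of the bordered matrix and the optimal value are

$$(2.2)\qquad \alpha_*=\lambda_*+\phi(\lambda_*),\qquad \psi_*=\tfrac12\left[\lambda_*\phi'(\lambda_*)-\phi(\lambda_*)\right].$$

Equation (2.1) has $2d$ complex roots. Define $\Delta_1>0$ by

$$(2.3)\qquad \Delta_1^2=\max_{1\le j<d}\ \min_{\delta_j<\lambda<\delta_{j+1}}\phi'(\lambda).$$

**Lemma 2.1** *All roots of (2.1) are real if and only if $\Delta\ge\Delta_1$.*

**Proof:** There is one root to the left of $\delta_1$ and one to the right of $\delta_d$. Between consecutive poles, $\phi'$ is strictly convex and tends to $+\infty$ at both ends. Such an interval contains two roots, counted with multiplicity, if $\Delta^2$ is at least the minimum there. Otherwise it contains none. □

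A *symmetric program* is a program for a real number machine [6]. It has finitely many built-in real constants, it may contain loops, and its operations are

1. the four arithmetic operations and branching on a sign;
2. the functions $\exp$, $\log$, $\arctan$ and the pair $(\cos,\sin)$;
3. the eigenvalues, in increasing order, of a real symmetric matrix of any order whose entries have already been computed.

The program *returns* a value if it halts with that output. No bound is placed on its running time. Complex numbers are treated as pairs. A symmetric program *extended to order $k$* may also obtain the eigenvalues, in lexicographic order, of any complex matrix of order at most $k$.

The functions in item 2 give all real and complex radicals. Eigenvectors follow from eigenvalues by elimination and orthogonalization. The model therefore includes the singular value and polar decompositions, Hermitian eigenvalue problems and definite pencils. It also includes the following classical construction of Hermite.

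**Lemma 2.2** *If a nonzero real polynomial has only real roots, they can be found by rational operations, comparisons, square roots and one symmetric eigenvalue problem of order at most its degree.*

**Proof:** Remove repeated factors by Euclid's algorithm. Let $z_1,\dots,z_N$ be the roots, $Z=\mathrm{diag}(z_j)$ and $V=(z_j^{k-1})$. The entries of $V^TV$ and $V^TZV$ are power sums of the roots, and so are computable from the coefficients. If $V^TV=R^TR$ is the Cholesky factorization, then $VR^{-1}$ is orthogonal. Hence the symmetric matrix $R^{-T}(V^TZV)R^{-1}$ has eigenvalues $z_j$. □

Whether all roots are real can be tested with a Sturm sequence. This and the other standard facts of real algebraic geometry used below are in [5].

## 3 A Galois Criterion

Let the data $t$ range over an open ball $\Omega\subset\mathbb R^m$. Let $P(z,t)$ be monic of degree $N$ in $z$, with coefficients that are real rational functions of $t$. Assume that on $\Omega$ the coefficients have no poles and the roots are distinct. The roots $z_1,\dots,z_N$ are then complex valued analytic functions on $\Omega$. Put

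$$L=\mathbb C(t,z_1,\dots,z_N),\qquad G=\mathrm{Gal}(L/\mathbb C(t)).$$

As a group of permutations of the roots, $G$ is the monodromy group of $P$ [9]. Let $\sigma$ denote pointwise complex conjugation of functions on $\Omega$. It is an automorphism of $L$, it permutes the roots, and it normalizes $G$.

For a subgroup $H$ normalized by $\sigma$, let $[H,\sigma]$ be the subgroup generated by the elements $[h,\sigma]=h^{-1}\sigma h\sigma$ with $h\in H$. The identities

$$[hk,\sigma]=k^{-1}[h,\sigma]k\,[k,\sigma],\qquad \sigma[h,\sigma]\sigma=[h,\sigma]^{-1}$$

show that $[H,\sigma]$ is normal in $H$ and is normalized by $\sigma$. Define

$$(3.1)\qquad G_0=G,\qquad G_{2j+1}=[G_{2j},\sigma],\qquad G_{2j+2}=[G_{2j+1},G_{2j+1}].$$

This series decreases to a group $G_\infty$ satisfying

$$(3.2)\qquad G_\infty=[G_\infty,\sigma]=[G_\infty,G_\infty].$$

By induction, $G_\infty$ contains every subgroup of $G$ that satisfies these two equations.

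A subset of $\mathbb R^m$ will be called *thin* if it has measure zero and, in the case $m=1$, is countable. The zero set of a nonzero analytic function on a ball is thin, and so is a countable union of thin sets.

**Lemma 3.1** *Suppose that a symmetric program, possibly extended, returns $f(t)$ on a set that is not thin, where $f\in L$. Then there is a ball in $\Omega$ on which it follows one finite sequence of steps, every computed quantity is analytic, and the output is $f$.*

**Proof:** It is first shown that, for each $k$, countably many balls cover all but a thin part of $\Omega$, and that on each of them the first $k$ steps are fixed and have analytic results. Take one such ball and consider the next step.

A tested quantity, a divisor or the argument of a logarithm either vanishes identically or has locally constant sign off a thin set. For an eigenvalue step, the number of distinct roots of the characteristic polynomial is constant off the zero set of a nonzero subdiscriminant. There the multiplicities are locally constant. A root of multiplicity $r$ is a simple root of the $(r-1)$st derivative, so it is locally analytic. Ordering the roots requires only finitely many sign tests. This completes the induction.

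It follows that, apart from a thin set, the inputs on which the program halts are covered by countably many balls, each with a fixed computation. On one of them the output agrees with $f$ on a set that is not thin, and hence identically. □

Fix this ball and work in the field of quotients of its complex valued analytic functions. Let $F_k$ be the field generated over $F_0=\mathbb C(t)$ by the results of the first $k$ steps. Each $F_k$ is stable under $\sigma$ and under partial differentiation. Restriction to $L$ identifies $H_k=\mathrm{Gal}(LF_k/F_k)$ with a subgroup of $G$ normalized by $\sigma$.

Two standard facts will be used. If $F_{k+1}$ is a purely transcendental extension of $F_k$, then $H_{k+1}=H_k$. If it is a Galois extension, then $H_{k+1}$ is normal in $H_k$, and $H_k/H_{k+1}$ is a quotient of $\mathrm{Gal}(F_{k+1}/F_k)$.

**Lemma 3.2** *If step $k+1$ evaluates an elementary function, then $[H_k,H_k]\subset H_{k+1}$. If it solves a symmetric eigenvalue problem, then $[H_k,\sigma]\subset H_{k+1}$.*

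**Proof:** The first part is Liouville's argument [17]. Here $F_{k+1}=F_k(y)$, where either all partial derivatives of $y$ lie in $F_k$, or $y=e^u$ with $u\in F_k$. An imaginary $u$ accounts for cosine and sine. Nothing needs to be proved if $y$ is transcendental. Otherwise let

$$y^r+a_1y^{r-1}+\dots+a_r=0$$

be its minimal equation, and apply any partial derivative $\partial$. In the first case the result has degree less than $r$ in $y$, so $r\,\partial y+\partial a_1=0$. Thus $ry+a_1$ is constant and $y\in F_k$. In the second case the result must be $r\,\partial u$ times the minimal equation, so $\partial a_r=r(\partial u)a_r$. Thus $y^r/a_r$ is constant, and $F_{k+1}/F_k$ is cyclic. In every case $H_k/H_{k+1}$ is abelian.

For a symmetric eigenvalue step, $F_{k+1}$ is the splitting field of a polynomial over $F_k$ whose roots are all fixed by $\sigma$. Extend $h\in H_k$ to an automorphism of $LF_{k+1}$ over $F_k$. If $y$ is one of the eigenvalues, so is $hy$, and therefore

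$$h^{-1}\sigma h\sigma\,y=h^{-1}\sigma(hy)=h^{-1}hy=y .$$

The same automorphism fixes $F_k$, because $\sigma F_k=F_k$. It therefore fixes $F_{k+1}$, and $[h,\sigma]\in H_{k+1}$. □

These lemmas give the necessity of the following criterion. The symmetric and alternating groups are written $\mathfrak S_N$ and $\mathfrak A_N$.

**Theorem 3.3** *Let $f\in L$.*

*(a) If $G_\infty$ fixes $f$, then some symmetric program returns $f(t)$ in a bounded number of steps for almost every $t\in\Omega$.*

*(b) If $G_\infty$ does not fix $f$, then every symmetric program returns $f(t)$ only on a thin set.*

*(c) Suppose that $G=\mathfrak S_N$ with $N\ge5$, and that some root is not real. Then $G_\infty=\mathfrak A_N$, and (b) also holds for programs extended to order $N-1$.*

**Proof:** For (b), note that $G_\infty\subset H_0$. By (3.2) and Lemma 3.2, $G_\infty\subset H_k$ for every $k$. The output lies in some $F_k$, so it is fixed by $G_\infty$.

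For (c), $\sigma$ acts as a nontrivial permutation and hence does not centralize $\mathfrak A_N$. Thus $[\mathfrak A_N,\sigma]$ is a nontrivial normal subgroup of the simple group $\mathfrak A_N$. It follows that $\mathfrak A_N$ satisfies (3.2). Since $\mathfrak S_N$ does not, $G_\infty=\mathfrak A_N$.

A general eigenvalue step adjoins the roots of a polynomial of degree less than $N$, and then those of its conjugate. Each of these is a Galois extension of degree at most $(N-1)!$. It replaces the current group by a normal subgroup of index less than $|\mathfrak A_N|$. By simplicity, that subgroup still contains $\mathfrak A_N$, so the proof of (b) continues to apply.

For (a), let $L_j$ be the fixed field of $G_j$. These fields are stable under $\sigma$ and contain $i$. If $j$ is odd, then $L_{j+1}/L_j$ is abelian and is generated by radicals. If $j$ is even, let $y$ be a primitive element over $\mathbb R(t)$ of the field of real functions in $L_{j+1}$. Then $L_{j+1}=L_j(y)$. For $h\in G_j$, the relation $[h,\sigma]y=y$ gives $\sigma(hy)=hy$. Hence the minimal polynomial of $y$ over $L_j$ has only real roots.

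Consequently $f$ is a rational expression in $t$ and finitely many auxiliary functions. Each of these satisfies a binomial equation, or an equation with only real roots, whose coefficients are rational in $t$ and the preceding functions. The program solves these equations in turn, using Lemma 2.2, and follows every choice of roots. It abandons a choice if a denominator vanishes or an equation fails to have the required type. For almost every $t$ this produces a finite list containing $f(t)$. The graph of $f$ over $\Omega$ is semialgebraic, so finitely many sign tests select the correct entry. □

Without the steps $[\,\cdot\,,\sigma]$, the series (3.1) is the derived series and the theorem is the classical criterion for solution by radicals. These steps measure exactly what the symmetric eigenvalue problem adds.

## 4 The Secular Equation

The criterion will be applied with $A$ and $g$ fixed and with $t=\Delta^2$ as the only variable. Since the constants of a program are arbitrary, it may then know the eigendecomposition of $A$ in advance.

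**Lemma 4.1** *Fix $\delta_1<\dots<\delta_d$ with $d\ge2$. For almost every positive vector $w$, the monodromy group of $\phi'(\lambda)=t$ is $\mathfrak S_{2d}$.*

**Proof:** The rational function $\phi'$ has degree $2d$. Its monodromy group is transitive and is generated by loops around the finite critical values. A transitive group generated by transpositions is the full symmetric group. It therefore suffices to show that above each finite critical value there is just one critical point, and that this point is simple.

The point $\lambda=\infty$ is a double zero of $\phi'$. The other critical points with finite value are the $3d-3$ roots of $\phi''$. They satisfy

$$w_d=-\sum_{j<d}w_j\frac{(\delta_d-\lambda)^3}{(\delta_j-\lambda)^3}.$$

The right side is a nonconstant rational function of $\lambda$. For fixed $w_1,\dots,w_{d-1}$, the roots are therefore simple for all but finitely many $w_d$. Hence they are simple on an open set of full measure.

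On this set each root $\zeta(w)$ is locally analytic, and its critical value $c(w)=\phi'(\zeta(w))$ satisfies

$$\frac{\partial c}{\partial w_j}=\frac1{(\delta_j-\zeta)^2}.$$

In particular $c$ is not identically zero. If two distinct roots $\zeta,\zeta'$ had identical critical values, then $(\delta_j-\zeta)^2=(\delta_j-\zeta')^2$ for all $j$. This would make every $\delta_j$ equal to $(\zeta+\zeta')/2$, which is impossible. Thus these critical values are distinct and nonzero for almost every $w$. □

**Theorem 4.2** *Let $A$ be any real symmetric matrix with $d\ge3$ distinct eigenvalues. For almost every $g$ the following hold, where $\bar\Delta=\min(\Delta_0,\Delta_1)>0$.*

*(a) A symmetric program, even one extended to order $2d-1$, returns $x_*$ for at most countably many $\Delta\in(0,\bar\Delta)$. The same is true of each of $\lambda_*$, $\alpha_*$ and $\psi_*$.*

*(b) For every $\Delta\ge\bar\Delta$, the solution is obtained from $(A,g,\Delta)$ by rational operations, comparisons, square roots and at most one symmetric eigenvalue problem, of order at most $2n$.*

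**Proof:** For almost every $g$ the weights are positive and the conclusion of Lemma 4.1 holds. Remove the critical values of $\phi'$ from $(0,\bar\Delta^2)$, and let $\Omega$ be one of the finitely many remaining intervals. By Lemma 2.1, some root of (2.1) is not real there. Hence Theorem 3.3(c) applies with $N=2d$.

By (2.2), each of $\lambda_*$, $\alpha_*$, $\psi_*$ has the form $r(\lambda_*)$, where $r$ is a rational function with a simple pole or a simple zero at infinity. Such a quantity is fixed by the stabilizer of $\lambda_*$, which contains an odd permutation. If it were also fixed by $\mathfrak A_{2d}$, it would be fixed by the whole group. Then $r$ would be a rational function of $\phi'$, and would have even order at infinity. This contradiction proves the claim for the three scalars. The claim for $x_*$ follows because $\psi_*=\psi(x_*)$.

For (b), first test whether $A$ is positive definite with $\|A^{-1}g\|\le\Delta$. If so, return $-A^{-1}g$. If not, then $\Delta_1\le\Delta<\Delta_0$. The roots of

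$$\det\left[(A-\lambda I)^2-gg^T/\Delta^2\right]=\det(A-\lambda I)^2\left[1-\phi'(\lambda)/\Delta^2\right]$$

are the roots of (2.1) together with the multiple eigenvalues of $A$. They are all real, and $\lambda_*$ is the smallest. Lemma 2.2 and one linear system give $x_*$. □

The order $2d-1$ in (a) is sharp, since the roots of (2.1) are the eigenvalues of a companion matrix of order $2d$. The other hypotheses are also needed. For $d=2$ the secular equation is a quartic. For $A=\mathrm{diag}(-1,0,1)$ and the exceptional vector $g=(1,1,1)^T$ it is a cubic in $\lambda^2$.

The obstruction has nothing to do with the hard case, which is excluded by $w_1>0$. It occurs at small radii, where the iteration of [18] performs best.

## 5 The Converse Reduction

It will now be shown that every real root of a polynomial can be read from the solution of a convex trust-region subproblem. The idea is to move the roots, by a Tschirnhaus transformation, to positions at which they satisfy a secular equation with positive weights. The difficulty is to do this in a number of steps that does not depend on how tightly the roots are clustered.

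Let $p$ be a real monic polynomial with distinct roots $z_1,\dots,z_N$, where $N\ge2$. Computations take place in the algebra $\mathcal R=\mathbb R[z]/(p)$. An element $u$ has values $u(z_j)$, and $\|u\|$ denotes their largest modulus. Products, inverses and the characteristic polynomial

$$\prod_j\,(z-u(z_j))=\sum_{k=0}^Nc_kz^{N-k}$$

all cost $N^{O(1)}$ rational operations and comparisons.

Two elementary facts about the $c_k$ are needed. First, the number $\beta(u)=2\max_{k\ge1}|c_k|^{1/k}$ satisfies

$$(5.1)\qquad \|u\|\le\beta(u)\le2N\|u\|.$$

Second, let $\xi$ be a nonzero value of $u$. The terms $c_k\xi^{N-k}$ sum to zero, so the two largest moduli differ by a factor of at most $N$. Hence one of the numbers

$$(5.2)\qquad \rho=|c_l/c_k|^{1/(l-k)},\qquad k<l,\quad c_kc_l\ne0,$$

satisfies $1/N\le|\xi|/\rho\le N$.

The first lemma is a quantitative complex analogue of Thom's observation that real roots are distinguished by the signs of the derivatives.

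**Lemma 5.1** *If $a\ne b$ are roots of $p$, then some derivative $u$ of $p$ satisfies*

$$|u(a)-u(b)|>\tfrac15\max(|u(a)|,|u(b)|).$$

**Proof:** Put $q(s)=p(a+s(b-a))$ and choose $k$ to maximize $M=|q^{(k)}(0)|$. Then $M>0$, and $k\ge1$ because $q(0)=0$. Taylor's formula gives

$$D\equiv|q^{(k-1)}(1)-q^{(k-1)}(0)|\ge M\left(1-\frac1{2!}-\frac1{3!}-\cdots\right)>\frac M4 .$$

Thus $|q^{(k-1)}(0)|\le M<4D$ and $|q^{(k-1)}(1)|<5D$. Take $u=p^{(k-1)}$. □

**Lemma 5.2** *There is an explicit $\gamma>0$, depending only on $N$, with $\log(1/\gamma)=N^{O(1)}$ and the following property. With $N^{O(1)}$ rational operations, comparisons and real root extractions, one can compute $y\in\mathcal R$ such that $\|y\|\le1$ and $|y(z_j)-y(z_k)|\ge\gamma$ for $j\ne k$.*

**Proof:** Let $u$ range over the derivatives of $p$, let $\rho$ range over the numbers (5.2) for $u$, and let $c$ range over $0,2,\dots,2N$. Whenever $f=(u/\rho-c)^{-1}$ exists, put $f/\beta(f)$ on a list. This gives elements $f_0,\dots,f_{K-1}$ of norm at most one. Pad the list with zeros so that $K=O(N^4)$ depends only on $N$.

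Let $a\ne b$ be roots. Choose $u$ by Lemma 5.1, and choose $\rho$ within a factor $N$ of $\max(|u(a)|,|u(b)|)$. One of the $N+1$ choices of $c$ is at distance at least one from all values of $u/\rho$. For this choice $\|f\|\le1$, so $\beta(f)\le2N$. Also $|u/\rho-c|\le3N$ at $a$ and $b$. Therefore

$$\frac{|f(a)-f(b)|}{\beta(f)}\ge\frac1{5N}\cdot\frac1{9N^2}\cdot\frac1{2N}\equiv\theta .$$

It remains to combine the list into one element. Put $T=KN^2$, $\Gamma=K(T+1)^K$ and

$$y_s=\Gamma^{-1}\sum_{k<K}s^kf_k,\qquad s=0,1,\dots,T.$$

Then $\|y_s\|\le1$. As a polynomial in $s$, the difference $y_s(a)-y_s(b)$ has degree less than $K$ and a coefficient of modulus at least $\theta/\Gamma$. The Lagrange basis polynomials on any $K$ integers in $[0,T]$ have coefficients bounded by $(T+1)^{K-1}$. Hence $|y_s(a)-y_s(b)|<\theta/\Gamma^2$ holds for fewer than $K$ values of $s$.

There are fewer than $N^2$ pairs of roots, so some $s$ separates all of them by at least $\theta/\Gamma^2$. Let $y$ be the $y_s$ whose characteristic polynomial has the discriminant of largest modulus. Every difference of values is at most $2$, so each difference for $y$ is at least $\gamma=(\theta/(2\Gamma^2))^{N^2}$. □

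The target positions are as follows. Divide the roots into groups, each consisting of one real root or one conjugate pair. Number the groups $j=0,1,\dots$, with the desired real root $z_1$ as group $0$, and put $m_j=20j-\tfrac12$.

- A real root in group $j$ has target $m_j$, and the group has one node $m_j+1$.
- A conjugate pair in group $j$ has targets $m_j\pm i$, and the group has two nodes $m_j\pm2$.

Denote the $N$ nodes by $\tfrac12=\delta_1<\dots<\delta_N<20N$.

**Lemma 5.3** *Let $v\in\mathcal R$ have each value within $10^{-3}$ of its target. Then the linear equation*

$$(5.3)\qquad \sum_{l=1}^Nw_l(\delta_l-v)^{-2}=1$$

*in $\mathcal R$ has a unique solution $w\in\mathbb R^N$, and $0<w_l<6$ for all $l$.*

**Proof:** Equation (5.3) is a real system of order $N$. Evaluation at the roots transforms it into the equivalent system $Ww=\mathbf 1$, where $W_{kl}=(\delta_l-v(z_k))^{-2}$.

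Let $W_0$ be obtained by replacing the values of $v$ with their targets and deleting all entries that connect different groups. Its blocks are $1$ or, up to ordering,

$$\frac1{25}\begin{pmatrix}3+4i&3-4i\\3-4i&3+4i\end{pmatrix}.$$

The latter is normal, with eigenvalues $6/25$ and $8i/25$. Hence $\|W_0^{-1}\|_\infty<6$, and the entries of $w^0=W_0^{-1}\mathbf 1$ are $1$ or $25/6$.

In a row of $W-W_0$, the entries within the group contribute at most $2\cdot 2\cdot10^{-3}/0.999^3<0.005$. The others contribute at most $4\sum_{r\ge1}(17r)^{-2}<0.023$. Thus $\|W_0^{-1}(W-W_0)\|_\infty<0.18$. It follows that $W$ is nonsingular and

$$\|w-w^0\|_\infty\le\frac{0.18}{0.82}\cdot\frac{25}6<1 .$$

This proves the lemma. □

One published result is needed. If a monic polynomial of degree $N$ has its roots in the unit disk, they can all be approximated within $\epsilon$ by a number of arithmetic operations and comparisons polynomial in $N$ and $\log(1/\epsilon)$ [15].

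**Algorithm 1**

1. Compute $y$ as in Lemma 5.2.
2. Approximate the values of $y$ within $\epsilon=10^{-3}(\gamma/8)^N/(20N^3)$, keeping the set of approximations closed under conjugation. Select one of the real values as group $0$.
3. Let $\ell$ be the real polynomial of degree less than $N$ that maps the approximations to the targets. Put $v=\ell(y)$.
4. Solve (5.3), and find the real polynomial $h$ of degree less than $N$ with $h(v)=z$ in $\mathcal R$.
5. Solve (1.1) with $A=\mathrm{diag}(\delta_l)$, $g_l=\sqrt{w_l}$ and $\Delta=1$, obtaining $x$.
6. Return $h(\delta_1+g_1/x_1)$.

**Theorem 5.4** *The real roots of a real polynomial of degree $N$ can be computed exactly with one trust-region subproblem for each root and $N^{O(1)}$ rational operations, comparisons and real root extractions. Each subproblem has order at most $N$ and a diagonal matrix with entries in $[\tfrac12,20N]$.*

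*All eigenvalues of a complex matrix of order $N$ can be computed in the same way from at most $2N^2$ convex subproblems of order at most $N^2$.*

**Proof:** Repeated factors are removed first, and degree one is trivial. Since $y$ separates the roots, $y(z_j)$ is real exactly when $z_j$ is real, and otherwise $|\mathrm{Im}\,y(z_j)|\ge\gamma/2$. Step 2 can therefore recognize the real values and the conjugate pairs.

The approximations lie in $|z|\le2$ and are at least $\gamma/2$ apart. The targets have modulus at most $20N$. The Lagrange formula gives $|\ell'|\le20N^3(8/\gamma)^N$ on that disk, so $v$ satisfies the hypothesis of Lemma 5.3. Its values are distinct, so it generates $\mathcal R$, and $h$ is found from a linear system.

Put $\lambda=v(z_1)$. This number is real and negative, and evaluating (5.3) at $z_1$ gives $\phi'(\lambda)=1$. Hence $\lambda$ is the multiplier of the subproblem in Step 5. The first component of $(A-\lambda I)x=-g$ gives $\lambda=\delta_1+g_1/x_1$, and Step 6 returns $z_1$. Each real value is selected in turn in Step 2.

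For a complex matrix $M$, the matrices

$$\tfrac12(M\otimes I+I\otimes\bar M),\qquad \tfrac1{2i}(M\otimes I-I\otimes\bar M)$$

have real characteristic polynomials. Their real roots include the real parts and the imaginary parts, respectively, of the eigenvalues of $M$. Compute these roots and test every pair in the characteristic polynomial of $M$. □

Together with [1], [7], this shows that the trust-region subproblem and the general eigenvalue problem are equivalent under exact reductions of polynomial length.

## 6 Convex Sets

The criterion has a geometric form. Let $\mathcal C\subset\mathbb R^m$ be closed, convex and semialgebraic, with nonempty interior. For an interior point $x$ and a direction $v$, the step length to the boundary is

$$\tau(x,v)=\sup\{s: x+sv\in\mathcal C\}.$$

If $\mathcal C$ is defined by a linear matrix inequality, $\tau$ is obtained from one symmetric eigenvalue problem. The question is what else can be reached by many such problems, nested and depending nonlinearly on the data.

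Call a boundary point *regular* if, in some open ball $U$ about it, the boundary coincides with the zero set of an irreducible real polynomial $q$ whose gradient does not vanish in $U$. Up to scale only finitely many $q$ occur, and the remaining boundary points form a set of dimension at most $m-2$. The polynomial $q$ is *hyperbolic at $e$* if $q(e)\ne0$ and its restriction to every real line through $e$ has only real roots. This is the real zero condition of Helton and Vinnikov [10]. The next proof adapts a continuity argument of Gårding [8].

**Lemma 6.1** *Let $U$ and $q$ belong to a regular point, with $N=\deg q\ge2$. Suppose that on every real line meeting $\partial\mathcal C\cap U$, either $q$ vanishes identically or it has only real roots. Then $q$ is hyperbolic at every $e\in U\cap\mathrm{int}\,\mathcal C$.*

**Proof:** Take $q>0$ on $U\cap\mathrm{int}\,\mathcal C$. Let $Q$ be its homogenization, and identify a point $x$ with $(1,x)$. Since $q$ has no linear factor, there is a point $b\in\partial\mathcal C\cap U$ at which the second fundamental form is nonzero. Put

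$$\ell(y)=\nabla Q(b)^Ty,\qquad \kappa(y)=y^T\nabla^2Q(b)\,y .$$

Convexity gives $\ell(e)>0$, and shows that $\kappa$ is negative semidefinite on $\ker\ell$. It is not zero there, so $\kappa(y)<0$ for a dense set of $y\in\ker\ell$. Fix such a $y$ and, for $s\ge0$, consider the $N$ roots $z$ of

$$(6.1)\qquad Q(sy+ib+ze)=0 .$$

For $s>0$ no root is real. Otherwise $r\mapsto Q(sy+ze+rb)$ would have the root $r=i$, and by hypothesis would vanish identically. Its coefficient of $r^{N-1}$ is $z\ell(e)$, so $z=0$. Its coefficient of $r^{N-2}$ is then $s^2\kappa(y)/2\ne0$, a contradiction.

At $s=0$ the roots are $z=ir$, where $Q(b+re)=0$. These $r$ are real by hypothesis. None is positive, because the segment $(b,e]$ lies in $U\cap\mathrm{int}\,\mathcal C$, and $r=0$ is simple. For small $s$ the root near zero is

$$z=is^2\frac{\kappa(y)}{2\ell(e)}+O(s^3).$$

Thus all roots of (6.1) lie in the open lower half plane for small $s>0$, and hence for all $s>0$.

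Divide the argument of $Q$ by $s$ and let $s\to\infty$. The real polynomial $Q(y+ze)$ has all its roots in the closed lower half plane, so they are real. By continuity this holds for every $y\in\ker\ell$. Since $\ker\ell$ and $e$ span $\mathbb R^{m+1}$, it holds for every real $y$. □

**Theorem 6.2** *The following are equivalent.*

*(a) Some symmetric program returns $\tau(x,v)$ for almost every $(x,v)$ at which it is finite.*

*(b) At every regular boundary point, either $\deg q\le4$ or $q$ is hyperbolic at all nearby interior points of $\mathcal C$.*

**Proof:** Assume (b). For almost every $(x,v)$ with finite $\tau$, the ray leaves $\mathcal C$ at a regular point, after passing through interior points close to it. Hence $\tau$ is a root of a polynomial $q(x+zv)$ that has degree at most four or has only real roots. The program tries each of the finitely many $q$, applies radicals or Lemma 2.2 where possible, and selects the positive root that gives a boundary point.

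Now suppose that (b) fails for some $q$ of degree $N\ge5$. By Lemma 6.1, some line through a point of $\partial\mathcal C\cap U$ carries an isolated nonreal root. Such a root persists under small changes of the line. It may therefore be assumed that the line crosses the boundary transversally in $U$ and carries $N$ distinct roots. Choose $x$ on it in the interior, with $v$ pointing to the crossing. On a small ball about $(x,v)$, the function $\tau$ is a root of $q(x+zv)$, and some other root is not real.

The polynomial $q$ is irreducible over $\mathbb C$, because it is irreducible over $\mathbb R$ and has a nonsingular real zero. By Bertini's theorem its general plane section is an irreducible curve of degree $N$. The monodromy group of the intersections of such a curve with the lines of its plane is $\mathfrak S_N$ [2, Chapter III, §1]. Thus $G=\mathfrak S_N$, and Theorem 3.3(c) shows that (a) fails. □

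## 7 Further Consequences and Conclusions

Theorem 4.2 includes positive definite matrices. It therefore rules out a symmetric program for quadratically constrained least squares and for projection onto an ellipsoid, in dimension three or more. The same holds for second-order cone and semidefinite programming, which contain these problems. The criterion also applies directly to other standard matrix computations.

**Corollary 7.1** *Let $N\ge5$.*

*(a) Among real matrices of order $N$ with at least one nonreal eigenvalue, a symmetric program extended to order $N-1$ returns an eigenvalue only on a set of measure zero. In particular, no such program computes the Perron root of every positive matrix of order $N$.*

*(b) No symmetric program computes the principal square root of every real matrix of order $N$ with no eigenvalue in $(-\infty,0]$.*

*(c) No symmetric program computes the stabilizing solution of every Riccati equation $F^TX+XF-Xbb^TX+Q=0$ of order $N$ with $(F,b)$ controllable and $Q$ positive definite.*

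**Proof:** The characteristic polynomial has monodromy group $\mathfrak S_N$, as the companion matrices already show. The real matrices with distinct eigenvalues, not all real, form a countable union of balls, and some of these balls consist of positive matrices. Theorem 3.3(c) gives (a).

For (b) and (c), consider

$$(7.1)\qquad (-z^2)^N+\sum_{j=1}^Nt_j(-z^2)^{j-1}=0$$

with $t$ near $(1,\dots,1)$. At that point $-z^2$ runs through the $(N+1)$st roots of unity other than $1$. The $2N$ roots are therefore distinct, lie off the imaginary axis, and are not all real. Let $z_1,\dots,z_N$ be those in the right half plane, and put $f=z_1+\dots+z_N$.

The $t_j$ are, up to sign, the elementary symmetric functions of the $z_j^2$. Hence $G$ is the group of all signed permutations, and $\sigma$ acts as a nontrivial permutation without sign changes. Let $H$ be generated by $\mathfrak A_N$ and the changes of two signs. Both $[H,\sigma]$ and $[H,H]$ are normal in $H$ and contain $\mathfrak A_N$. Every change of two signs is a commutator of another such change with a 3-cycle. Both subgroups therefore equal $H$, and $H\subset G_\infty$. A change of two signs moves $f$, so no symmetric program computes $f$.

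Now $f$ is the trace of the principal square root of the companion matrix with eigenvalues $z_j^2$, which proves (b). For (c), let $F$ have ones on its superdiagonal and zeros elsewhere, let $b=e_N$, and let $Q=\mathrm{diag}(t_j)$. The characteristic equation of the associated Hamiltonian matrix is (7.1). Thus $F-bb^TX$ has eigenvalues $-z_j$, and taking traces gives $X_{NN}=f$. □

These results explain the division between the two eigenvalue approaches to the trust-region subproblem. Although its data are symmetric, the problem is exactly as strong as the nonsymmetric eigenvalue problem, and both are strictly stronger than the symmetric one. Within the model of Section 2 and for $n\ge3$, a method that solves every instance exactly in finitely many steps must use a nonsymmetric eigenvalue problem of order at least $2n$. A method restricted to symmetric matrices must in general reach the solution as a limit, as Sorensen's does.

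The positive constructions in Theorems 4.2(b) and 5.4 establish exact reducibility only. No claim is made about their numerical stability.
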